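# Equilibrium analysis of the General Lotto game with two rival regulators and evenly matched followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the R-Lotto game of Jiao, Niu and Hong, a regulator grants a head start before two followers play a General Lotto game. We ask what happens when a second regulator, with the opposite preference, intervenes simultaneously. For followers with equal budgets and regulators with linear costs, we prove that the regulators have a unique equilibrium and determine its form. If their effective costs differ and at least one intervenes, their intervention levels alternate. This cascade of levels either terminates or accumulates at a positive point, beyond which any further mixing is over a common interval. In every infinite cascade, the ratio of successive gaps tends to $(1+\sqrt3-\sqrt{2\sqrt3})/2\approx0.4354$, whatever the costs. Cascades of every length occur, and for small costs the transition from deterrence to an infinite cascade is sharp. The same structure governs several evenly matched battlefields when the regulators have expected budgets.

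## I. Introduction

The General Lotto game [1] models competition for a prize under an expected resource constraint. An outside party can influence such a competition by granting one side a head start. Vu and Loiseau [2] solved the game for a given head start. Jiao, Niu and Hong [3] let a regulator choose it, and derived the Nash–Stackelberg equilibrium (NSE) of the resulting R-Lotto game. Their optimal policies are simple: on each battlefield, the regulator uses one level or a two-point lottery.

The regulator of [3] intervenes only if its social weights favor one follower. It is therefore natural to ask whether these simple policies survive when the other follower also has a sponsor. The closest model that we know is due to Paarporn, Chandan, Alizadeh and Marden [4], where both sides pre-allocate, but one after the other and deterministically.

Simultaneous regulators play a difference-form contest whose success function is the followers' equilibrium payoff. For piecewise linear success functions, Che and Gale [5] found equilibria with finitely many atoms, including staggered ones. For the logistic function, the equilibrium is unique and finitely supported [6], [7]. Infinitely many atoms occur in Tullock contests [8] and in multi-battle contests [9], where they accumulate at zero. None of these results covers the Lotto payoff, whose derivative has a corner and is strictly convex on both sides of it.

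We show that this corner produces atoms that accumulate at a positive level with a universal ratio. We know of no earlier contest with this property. It resembles chattering in optimal control [10], particularly under third-order state constraints [11].

Our contributions, for followers with equal budgets on each battlefield, are the following.

- For linear costs, we prove uniqueness of the regulators' equilibrium, classify its supports and find the universal ratio (Theorem 3.1). This holds in every difference-form contest satisfying Assumption 2.1, including the one with Laplace noise.
- We show that every cascade length occurs, and locate the threshold between deterrence and an infinite cascade for small costs (Theorem 3.2).
- For several battlefields and unequal regulator budgets, we show that an infinite cascade appears wherever the product of the two expenditures exceeds a constant times the squared follower budget. This order of magnitude is sharp (Theorem 3.3).

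Section II sets up the game and Section III states the results. Section IV interprets them, and Section V concludes. The proofs are in the appendices.

## II. Game formulation

There are two followers, A and B, and two regulators, C and D.

*1) Stage 1 (rival regulation):* Each regulator $i\in\{C,D\}$ chooses $c_i\in\mathbb R$, simultaneously and possibly at random. The net intervention $c=c_C+c_D$ is then announced. Regulator $i$ receives
$$w_A^i\Pi_A+w_B^i\Pi_B-k_i|c_i|,$$
where $k_i>0$, $w_A^C>w_B^C$ and $w_A^D<w_B^D$.

*2) Stage 2 (General Lotto subgame with favoritism):* The followers choose independent nonnegative random variables $X$ and $Y$, both with mean $a>0$. Their payoffs are $\Pi_A=\mathbb P(X\ge Y+c)$ and $\Pi_B=1-\Pi_A$.

By [2] and [3, Corollary 3.1], the equilibrium payoff of A is $K(-c/a)$, where
$$K(-z)=1-K(z)=\frac1{1+z+\sqrt{1+2z}},\qquad z\ge0.\tag{1}$$

Since $K$ is strictly increasing, helping the less preferred follower is strictly dominated. Put $x=-c_C/a\ge0$ and $y=c_D/a\ge0$. Up to positive affine transformations, the regulators' payoffs are
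$$K(x-y)-\alpha x\qquad\text{and}\qquad K(y-x)-\beta y,\tag{2}$$
with effective costs
$$\alpha=\frac{ak_C}{w_A^C-w_B^C},\qquad \beta=\frac{ak_D}{w_B^D-w_A^D}.$$
By symmetry, we take $\alpha\le\beta$.

**Definition 2.1.** An NSE consists of a follower equilibrium for every $c$ and a mixed Nash equilibrium $(\mu,\nu)$ of (2), where $\mu$ is the law of $x$ and $\nu$ is the law of $y$. We identify the NSE with $(\mu,\nu)$.

Our first theorem uses only the following property.

**Assumption 2.1.** $K$ is the distribution function of an even density $f$ whose restriction to $[0,\infty)$ is $C^2$ with $f''>0$.

The Lotto payoff (1) satisfies it, with $f(0)=1/2$. Indeed, for $z\ge0$ and $p=\sqrt{1+2z}$,
$$f=\frac4{p(1+p)^3},\qquad f'=-\frac{4(1+4p)}{p^3(1+p)^4},\qquad f''=\frac{12(1+5p+8p^2)}{p^5(1+p)^5}.\tag{3}$$

## III. Equilibrium solutions

### A. The NSE with linear intervention costs

We first name the distributions that will appear.

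**Definition 3.1.** The pair $(\mu,\nu)$ is a *cascade of length* $N\ge1$ if there are points $0=t_0<t_1<\dots<t_N$ such that $\operatorname{supp}\nu$ consists of those with even index and $\operatorname{supp}\mu$ of those with odd index. In this case we put $\ell=R=t_N$.

It is an *infinite cascade* if there are points $0=t_0<t_1<\cdots$ with limit $\ell\le R<\infty$ such that
$$\operatorname{supp}\nu=\{t_0,t_2,\dots\}\cup[\ell,R],\qquad \operatorname{supp}\mu=\{t_1,t_3,\dots\}\cup[\ell,R],$$
and both laws have a positive continuous density on $[\ell,R)$ and an atom at $R$. An infinite cascade is *proper* if $\ell<R$.

We write $d_n=t_{n+1}-t_n$, and $\pi_n$ for the probability of $t_n$.

**Theorem 3.1.** *Under Assumption 2.1, the game (2) with $0<\alpha\le\beta$ has exactly one equilibrium.*

- *If $\alpha\ge f(0)$, then $\mu=\nu=\delta_0$.*
- *If $\alpha=\beta<f(0)$, then $\mu=\nu$. This law is supported on an interval $[0,R]$ with $R>0$, with atoms at both ends and a positive continuous density between them.*
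- *If $\alpha<\min\{\beta,f(0)\}$, the equilibrium is a finite or infinite cascade. If it is infinite, then*
$$\lim_{n\to\infty}\frac{d_{n+1}}{d_n}=r_*:=\frac{1+\sqrt3-\sqrt{2\sqrt3}}2,\qquad \lim_{n\to\infty}\frac{\pi_{n+2}}{\pi_n}=r_*^2.$$

*Proof.* See Appendices A and B.

The next result determines which cascades arise in the Lotto game. Here and below, $L$ is a sufficiently large absolute constant, which we do not compute.

**Theorem 3.2.** *Let $K$ be given by (1), and let $0<\alpha<\min\{\beta,1/2\}$.*

1. *If $\alpha\le f(1/\beta)$, then $\nu=\delta_0$ and $\mu=\delta_{x^*}$, where $x^*>0$ solves $f(x^*)=\alpha$.*
2. *If $\alpha\ge\beta^2(1+L\sqrt\beta)^2$, the NSE is a proper infinite cascade.*
3. *For each $\alpha_0\in(0,1/2)$, the NSE is a proper infinite cascade whenever $(\alpha,\beta)$ is close enough to $(\alpha_0,\alpha_0)$.*
4. *Every finite length $N\ge1$ occurs for some $(\alpha,\beta)$.*

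*Proof.* See Appendix C.

*Remark 1.* We have $f(1/\beta)=\beta^2(1-O(\sqrt\beta))$ as $\beta\to0$. Hence all finite cascades with $N\ge2$ lie in the window $\alpha=\beta^2(1+O(\sqrt\beta))$. Below this window the single-regulator solution of [3] survives. Above it, both regulators use infinitely many atoms.

### B. The NSE with several battlefields and regulator budgets

As in [3], let battlefield $m\in\{1,\dots,M\}$ have value $v_m>0$ and its own follower budgets, here both equal to $a_m>0$. The costs are replaced by budgets. The regulators independently draw nonnegative vectors of head starts for their preferred followers, with expected totals at most $\rho_C$ and $\rho_D$. The draws are announced before the followers move.

Write the head starts on battlefield $m$ as $a_mx_m$ and $a_my_m$. Then C maximizes and D minimizes
$$\sum_m v_m\,\mathbb E K(x_m-y_m).$$
Only the marginal laws $(\mu_m,\nu_m)$ matter. Let $\rho_{C,m}=a_m\mathbb Ex_m$ and $\rho_{D,m}=a_m\mathbb Ey_m$.

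**Theorem 3.3.** *Let $K$ be given by (1), and let $\rho_C\ge\rho_D>0$. An NSE exists, and every NSE has the following properties.*

1. *Both budgets are exhausted. There are $0<\lambda\le\eta$ such that each $(\mu_m,\nu_m)$ is the equilibrium of Theorem 3.1 for $(\alpha,\beta)=(\lambda a_m/v_m,\eta a_m/v_m)$. Moreover, $\lambda=\eta$ if and only if $\rho_C=\rho_D$.*
2. *If $\rho_C>\rho_D$, every battlefield with $\rho_{C,m}\rho_{D,m}>La_m^2$ carries a proper infinite cascade. In total, D spends at most $\sqrt L\sum_ma_m$ on battlefields without such a cascade.*
3. *If $M=1$, $\rho_C\ge La_1$ and $\rho_C\rho_D\le a_1^2/L$, the NSE is unique. In it, C is deterministic and D uses a two-point lottery.*

*Proof.* See Appendix D.

*Remark 2.* The model of [3] also allows unequal follower budgets. The derivative of the follower payoff then has a second corner, so Assumption 2.1 fails. We do not treat that case.

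## IV. Decision-making guidance for the regulators

### A. Single-battlefield scenario with linear costs

A regulator may ignore its rival when its cost advantage is large enough. For example, take $\beta=1/4$ and $\alpha=f(4)=1/48$. Then C grants the head start $4a$, D abstains, and A wins with probability $7/8$.

When intervention is cheap, no fixed cost ratio suffices for this. Deterrence requires the effective cost of C to be at most about the square of that of D.

### B. Multi-battlefield scenario with resource budgets

Two-point lotteries, which are always sufficient in [3], are fragile under rivalry. If $\rho_C>\rho_D>\sqrt L\sum_ma_m$, neither regulator has an optimal finite menu. On a single battlefield, the same holds against any fixed $\rho_D>0$, however small, once $\rho_C$ is large enough.

The tail of an infinite cascade is nevertheless easy to describe. Asymptotically, each regulator's successive probabilities shrink by the factor $r_*^2\approx0.19$, on every battlefield that carries one.

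## V. Conclusion

We added an opposing regulator to the R-Lotto game with evenly matched followers. Under linear costs the regulators' equilibrium is unique. Unequal regulators, unless both abstain, use alternating levels, and infinite sequences of such levels contract at a universal rate. The same structure holds under expected budgets. Unequal follower budgets and nonlinear costs remain open.

## Appendix A. The proof of Theorem 3.1: structure and uniqueness

Choices above $1/\alpha$ are strictly dominated by zero, so an equilibrium exists by Glicksberg's theorem for continuous games on compact sets [12]. The game has the same best replies as the zero-sum game with payoff
$$\Phi(x,y)=K(x-y)-\alpha x+\beta y.$$
Its equilibria are therefore interchangeable.

If $\alpha\ge f(0)$, zero is strictly dominant for both regulators. Assume from now on that $\alpha<f(0)$, so that $(\delta_0,\delta_0)$ is not an equilibrium.

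**Slack functions.** Fix an equilibrium with payoffs $U_C,U_D$, and define on $\mathbb R$
$$\phi_C(x)=U_C+\alpha x-(K*\nu)(x),\qquad \phi_D(x)=U_D+\beta x-(K*\mu)(x).$$
These functions are $C^1$ and nonnegative on $[0,\infty)$. Their zero sets $Z_C,Z_D$ in $[0,\infty)$ are the best-reply sets. They are compact and contain $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$, respectively.

Let $g$ be the even extension of $f''|_{[0,\infty)}$, and put $\kappa=\int g=-2f'(0+)$. As a distribution, $f''=g-\kappa\delta_0$. Thus $\phi_C''$ and $\phi_D''$ have bounded variation, and
$$d\phi_C''=\kappa\,d\nu-\gamma_C\,dx,\qquad d\phi_D''=\kappa\,d\mu-\gamma_D\,dx,\tag{4}$$
where $\gamma_C=g*\nu$ and $\gamma_D=g*\mu$ are positive and continuous.

At a positive point $t\in Z_i$ we have $\phi_i'(t)=0$ and $\phi_i''(t\pm)\ge0$. If $0\in Z_i$, then $\phi_i'(0)\ge0$.

For $s<t$ in $Z_C$ and a quadratic $Q$, integration by parts gives
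$$\kappa\int_{(s,t)}Q\,d\nu-\int_s^tQ\gamma_C\,dx=Q(t)\phi_C''(t-)-Q(s)\phi_C''(s+)+Q'(s)\phi_C'(s).\tag{5}$$
In particular, for $Q=(x-s)(t-x)$,
$$\kappa\int_{(s,t)}Q\,d\nu=\int_s^tQ\gamma_C\,dx+(t-s)\phi_C'(s)>0.\tag{6}$$
Both identities also hold with the regulators exchanged. Since $f$ is even, subtracting $\int\phi_C'\,d\mu$ from $\int\phi_D'\,d\nu$ gives
$$\nu(\{0\})\phi_D'(0)-\mu(\{0\})\phi_C'(0)=\beta-\alpha.\tag{7}$$

Put $Z=Z_C\cup Z_D$ and $\bar z=\max Z>0$.

**Lemma A.1.**

1. *Strictly between any two best replies of one regulator, the other has positive mass.*
2. *$0\in Z$.*
3. *If $t\in Z_C\cap Z_D$, then $\phi_C=\phi_D=0$ on $[t,\bar z]$.*

*Proof.* Part 1 is (6).

For part 2, suppose that $t=\min Z>0$, say with $t\in Z_C$. Then $\nu$ is carried by $[t,\infty)$. Since $\phi_C''=-f'*\nu$, we get $\phi_C''(t-)<0$, a contradiction.

For part 3, assume $t<\bar z$ and consider Lagrange's bilinear concomitant
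$$W=\phi_C\phi_D''-\phi_C'\phi_D'+\phi_C''\phi_D.$$
Since $\phi_C$ vanishes $\mu$-a.e. and $\phi_D$ vanishes $\nu$-a.e., (4) yields
$$dW=\phi_C\,d\phi_D''+\phi_D\,d\phi_C''=-(\phi_C\gamma_D+\phi_D\gamma_C)\,dx.$$
At the left end, $W(t+)=-\phi_C'(t)\phi_D'(t)\le0$. At the right end, say with $\bar z\in Z_C$, we have $W(\bar z-)=\phi_C''(\bar z-)\phi_D(\bar z)\ge0$. Hence the nonnegative function $\phi_C\gamma_D+\phi_D\gamma_C$ vanishes on $[t,\bar z]$. ∎

**Equal costs.** If $(\mu,\nu)$ is an equilibrium, symmetry and interchangeability show that $(\mu,\mu)$ and $(\nu,\nu)$ are too. By Lemma A.1, the best replies to $\mu$ form an interval $[0,R]$ with $R>0$. This interval contains both supports, so $f*\mu=\alpha$ on both. The same holds for $f*\nu$.

Thus $\sigma=\mu-\nu$ satisfies
$$0=\int(f*\sigma)\,d\sigma=\frac1{2\pi}\int\hat f\,|\hat\sigma|^2\,d\omega.$$
For $\omega\ne0$ we have $\omega^2\hat f(\omega)=\int(1-\cos\omega z)g(z)\,dz>0$, so $\mu=\nu$. Interchangeability now gives uniqueness.

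By (4), the density on $(0,R)$ is $\gamma_C/\kappa$. Since $\phi_C''(0-)<0<\phi_C''(R+)$, both endpoints are atoms. Such constant-potential measures for convex kernels are familiar from optimal trade execution [13].

**Unequal costs: structure.** By (7), $\nu(\{0\})>0$ and $\phi_D'(0)>0$. Lemma A.1(3) then excludes $0\in Z_C$. By Lemma A.1(1), every accumulation point of $Z$ lies in $Z_C\cap Z_D$, and two consecutive points of $Z$ never lie in the same $Z_i$.

Suppose first that $Z_C\cap Z_D=\emptyset$. Then $Z$ is finite and alternates between $Z_D$ and $Z_C$, starting at $0$. By Lemma A.1(1), every point except possibly the last carries mass. This gives a finite cascade.

Otherwise, put $\ell=\min(Z_C\cap Z_D)>0$ and $R=\bar z$. The set $Z\cap[0,\ell)$ contains $0$ and can accumulate only at $\ell$. It has no largest element, because such an element and $\ell$ would be consecutive points of the same $Z_i$. It is therefore an alternating sequence of atoms increasing to $\ell$.

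Both slack functions vanish on $[\ell,R]$. Their zeros accumulate at $\ell$ and at $R$ from the left, so $\phi_i''(\ell-)=\phi_i''(R-)=0$. Also $\phi_i''(R+)>0$, since there is no mass above $R$. Now (4) gives the densities on $[\ell,R)$ and the atoms at $R$.

**Unequal costs: uniqueness.** We use a comparison of Perron–Frobenius type. Fix an equilibrium strategy $\xi$ of either regulator, and let $\sigma,\tilde\sigma$ be equilibrium strategies of the other. Each forms an equilibrium with $\xi$. By the structure just proved, the best replies to $\xi$ fall into four classes that depend only on $\xi$.

- *The point $0$, if $\xi$ belongs to C.* Here $\sigma(\{0\})=\tilde\sigma(\{0\})$ by (7), because $\phi_D'$ depends only on $\xi$.
- *One point in each gap $(s,t)$ between consecutive points of $\operatorname{supp}\xi$.* Its mass is given by (6). The boundary term in (6) is nonnegative and is the same for $\sigma$ and $\tilde\sigma$. It vanishes if $s>0$, and by (7) it equals $t(\beta-\alpha)/\xi(\{0\})$ if $s=0$.
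- *The interval $[\ell,R)$.* Here the densities are $g*\sigma/\kappa$ and $g*\tilde\sigma/\kappa$.
- *At most one further point, the largest best reply.* After relabeling, $\tilde\sigma$ has no more mass there than $\sigma$.

Let
$$\theta=\max\Big\{1,\ \max_{[0,1/\alpha]}\frac{g*\tilde\sigma}{g*\sigma}\Big\}.$$
The four cases give $\tilde\sigma\le\theta\sigma$. If $\theta>1$, then $\theta\sigma-\tilde\sigma$ is a nonzero positive measure. Hence $g*\tilde\sigma<\theta\,g*\sigma$ everywhere, which contradicts the choice of $\theta$. So $\tilde\sigma\le\sigma$, and the two probability measures coincide. ∎

## Appendix B. The proof of Theorem 3.1: the universal ratio

In any cascade, let $\phi_n$ and $\gamma_n$ denote the functions of the regulator who uses $t_n$. For $n\ge1$, put $e_n=\phi_n''(t_n)$. Near $t_n$ we have $\phi_n\ge0$ and $\phi_n'''=-\gamma_n<0$, so $e_n>0$.

Suppose that $n\ge1$ and $t_{n+2}$ exists. Apply (5) on $(t_n,t_{n+2})$ to two quadratics vanishing at $t_{n+1}$:
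$$e_nd_n(d_n+d_{n+1})=\int_{t_n}^{t_{n+2}}(x-t_{n+1})(x-t_{n+2})\gamma_n\,dx,\tag{8}$$
$$e_{n+2}d_{n+1}(d_n+d_{n+1})=\int_{t_n}^{t_{n+2}}(x-t_n)(t_{n+1}-x)\gamma_n\,dx.\tag{9}$$
Put $r_n=d_{n+1}/d_n$. Comparing the positive and negative parts of the integral in (9) gives
$$3r_n^2+2r_n^3\le\frac{\max_{[t_n,t_{n+2}]}\gamma_n}{\min_{[t_n,t_{n+2}]}\gamma_n}.\tag{10}$$

Now let the cascade be infinite. Then $\gamma_n=\gamma_n(\ell)(1+o(1))$ on $[t_n,t_{n+2}]$, so (10) gives $\limsup r_n\le1/2$. Evaluating (8) and (9),
$$\frac{6e_n}{\gamma_n(\ell)d_n}=(1+r_n)(2-r_n)+o(1),\qquad \frac{6e_{n+2}r_n}{\gamma_n(\ell)d_n}=(1+r_n)(1-2r_n)+o(1).$$
Insert the first formula at index $n+2$ into the second, using $\gamma_{n+2}=\gamma_n$ and $d_{n+2}=r_nr_{n+1}d_n$. This gives $F(r_n,r_{n+1},r_{n+2})\to0$, where
$$F(r,s,t)=(1+r)(1-2r)-r^2s(1+t)(2-t).$$

The function $F$ is nonincreasing in each variable on $[0,1/2]^3$. Let $u=\liminf r_n$ and $v=\limsup r_n$. Passing to subsequences along which $r_n\to v$ and $r_n\to u$, we get $F(v,u,u)\ge0\ge F(u,v,v)$. On the other hand,
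$$F(v,u,u)-F(u,v,v)=-(v-u)\big[1+2u+2v+uv(2+uv)\big].$$
Hence $u=v$, and the limit $r$ satisfies
$$0=F(r,r,r)=(1+r)(r^4-2r^3-2r+1).$$
Therefore $r+1/r=1+\sqrt3$, that is, $r=r_*$.

Finally, (6) gives $6\kappa\pi_{n+1}d_nd_{n+1}\sim\gamma_n(\ell)(d_n+d_{n+1})^3$. Thus $\pi_{n+1}/d_n$ has a positive limit along each parity, and $\pi_{n+2}/\pi_n\to r_*^2$. ∎

## Appendix C. The proof of Theorem 3.2

From now on $K$ is given by (1), and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. For $z>0$, (1) and (3) give
$$K(-z)\le\frac1z,\qquad f\asymp(1+z)^{-2},\qquad |f'|\asymp(1+z)^{-3},\qquad g\asymp(1+z)^{-4}.$$
They also give $f(z)=(1+z)^{-2}\big(1+O((1+z)^{-1/2})\big)$. The estimate for $g$ implies
$$\gamma_i(x)\lesssim(1+|x-x'|)^4\gamma_i(x').\tag{11}$$

We need a bound on local mass. Let $s\in Z_C$ and $h\ge1$. The inequality $\phi_C(s+h)\ge0$ reads
$$\alpha h\ge\int\big[K(s+h-y)-K(s-y)\big]\,d\nu(y).\tag{12}$$
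The integrand is at least $f(1)$ for $y\in[s,s+h]$, so
$$\nu([s,s+h])\lesssim\alpha h.\tag{13}$$
Likewise, $\mu([s,s+h])\lesssim\beta h$ for $s\in Z_D$.

The next lemma shows that the alternating part of a cascade is short.

**Lemma C.1.** *Let $\alpha<\min\{\beta,1/2\}$ and $T=1+t_1$. Then*
$$\ell-t_1\lesssim\sqrt T,\qquad \ell\le\alpha^{-1/2}+O(\alpha^{-1/4}).$$
*There is also an absolute $\vartheta<1$ such that, if $d_1\le1$, then $d_n\lesssim\vartheta^n$ for all $n\ge1$.*

*Proof. Step 1: the first two gaps.* Let $s=t_n$ with $n$ odd. The conditions $\phi_C'(s)=0$ and $\phi_C''(s)\ge0$ say that
$$\alpha=\int f(s-y)\,d\nu,\qquad \int_{y>s}|f'(s-y)|\,d\nu\le\int_{y<s}|f'(s-y)|\,d\nu.\tag{14}$$
Let $h\ge1$. For $s<y\le s+h$ we have $f(s-y)\lesssim h|f'(s-y)|$. By (13), the points $y>s+h$ contribute to the first integral at most
$$\sum_{j\ge0}f(2^jh)\,\nu([s,s+2^{j+1}h])\lesssim\alpha/h.$$
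Consequently,
$$\alpha\big(1-O(1/h)\big)\le\int_{y<s}\big[f(s-y)+O(h)|f'(s-y)|\big]\,d\nu.\tag{15}$$

Take $s=t_1$ and $h=\sqrt T$. The only mass below $s$ is at $0$, so
$$\alpha\big(1-O(T^{-1/2})\big)\le T^{-2}\big(1+O(T^{-1/2})\big).$$
For $T$ above an absolute constant, this yields $T\le\alpha^{-1/2}+O(\alpha^{-1/4})$. For smaller $T$ the same bound is trivial, since $\alpha<1/2$.

If $t_2$ exists, apply the analogue of (15) for D at $s=t_2$, with $h$ a large absolute constant. It gives $\beta\lesssim\pi_1(1+d_1)^{-2}$. The mass bound at $0\in Z_D$ gives $\pi_1\lesssim\beta T$. Hence $d_1\lesssim\sqrt T$.

*Step 2: large gaps halve.* Let $n\ge1$, $u=d_n$ and $q=d_{n+1}$. Apply (5) on $(t_n,t_{n+2})$ with $Q=(x-t_n)^2$. Its right side is nonnegative, and $\gamma_n\ge\pi_{n+1}g(\cdot-t_{n+1})$. Therefore
$$0\ge\int_{-u}^q(z+u)^2g(z)\,dz-\kappa u^2=2\int_{-u}^qf-(u+q)^2|f'(q)|-2(u+q)f(q).$$
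If $q\ge\max\{1,u/2\}$, this forces $1\lesssim1/q$. So there is an absolute $\Delta\ge1$ with
$$d_{n+1}\le\max\{\Delta,d_n/2\}.$$
The terms of $d_1,d_2,\dots$ that exceed $\Delta$ thus form an initial segment, with sum at most $2d_1$. Let $d_j$ be the first remaining gap, if there is one.

*Step 3: bounded gaps decay.* Let $n\ge j$, and suppose that $t_{n+2}$ exists. By (11), $\gamma_n\asymp\gamma_n(t_n)$ on $[t_n,t_{n+2}]$. Hence (10) gives $d_{n+1}\lesssim d_n$.

On $(t_{n+1},t_{n+2})$ the function $\phi_n''$ decreases to $e_{n+2}$. So $\phi_n'(t_{n+1})\le0$ and $2\phi_n(t_{n+1})\ge e_{n+2}d_{n+1}^2$. Taylor's formula at $t_n$ turns these inequalities into
$$e_nd_n\le\int_{t_n}^{t_{n+1}}(t_{n+1}-x)\gamma_n\,dx,$$
$$0<e_{n+2}d_{n+1}^2\le e_nd_n^2-\int_{t_n}^{t_{n+1}}(t_{n+1}-x)^2\gamma_n\,dx.$$
It follows that $e_n\asymp\gamma_n(t_n)d_n$, and that $e_{n+2}d_{n+1}^2\le\theta e_nd_n^2$ for an absolute $\theta<1$. Thus $E_n=e_ne_{n+1}d_n^2$ satisfies $E_{n+1}\le\theta E_n$.

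Whenever $t_{n+3}$ exists, we also have
$$E_n\asymp\gamma_C(t_n)\gamma_D(t_n)\,d_n^3d_{n+1}.$$
Compare the indices $n$ and $j$, using (11) and $t_n-t_j\le\Delta(n-j)$. This gives
$$d_{n+1}^4\lesssim d_n^3d_{n+1}\lesssim(1+n-j)^8\theta^{n-j}.$$
The last gap of a finite cascade is covered by $d_{n+1}\lesssim d_n$. Hence $d_n\lesssim\vartheta^{n-j}$ for all $n\ge j$, with an absolute $\vartheta<1$.

Summing the gaps gives $\ell-t_1\lesssim\sqrt T$. The bound on $\ell$ then follows from Step 1. If $d_1\le1$, then $j=1$, which proves the last claim. ∎

We now prove the four parts of the theorem.

**Part 1.** Against $y=0$, the payoff of C is concave and is maximized at $x^*\ge1/\beta$. Against $x^*$, the payoff $K(y-x^*)-\beta y$ of D is positive at $0$, convex on $[0,x^*]$ and negative for $y\ge x^*$. So $(\delta_{x^*},\delta_0)$ is the equilibrium.

**Part 2.** The hypothesis and $\alpha<\beta$ imply $\beta<1/L$. Put $h=\beta^{-1/2}$. Since $0\in Z_D$, the mass bound gives
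$$U_D=\int K(-x)\,d\mu\le\mu([0,h])+1/h\lesssim\sqrt\beta.$$
Deviating to $R+h$ earns D at least $1-1/h-\beta(R+h)$. Hence $\beta R\ge1-O(\sqrt\beta)$. By Lemma C.1, there is an absolute $L_0$ such that
$$\beta(R-\ell)\ge1-\frac1{1+L\sqrt\beta}-L_0\sqrt\beta\ge\sqrt\beta\Big(\frac L{1+\sqrt L}-L_0\Big).$$
This is positive for large $L$. So $\ell<R$, and the cascade is infinite and proper.

**Part 3.** By compactness and uniqueness, the equilibrium is weakly continuous in $(\alpha,\beta)$. The slack functions therefore vary continuously in $C^1$ on compact sets.

At $(\alpha_0,\alpha_0)$, both supports and both zero sets equal an interval $[0,R_0]$ with $R_0>0$. As $(\alpha,\beta)\to(\alpha_0,\alpha_0)$, it follows that $R\to R_0$. Since the gaps carry no mass, also $\sup_nd_n\to0$. Lemma C.1 and dominated convergence give $\ell=\sum_nd_n\to0$. Hence $\ell<R$ eventually.

**Part 4.** Regard the length $N\in\{1,2,\dots,\infty\}$ as a function on the connected set $\{0<\alpha<\min\{\beta,1/2\}\}$. It is lower semicontinuous, because the number of support points is lower semicontinuous under weak convergence.

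Consider a parameter where $N$ is finite. There $Z$ has at most $N+2$ points, and $\phi_D'(0)>0$. Each positive point of $Z_i$ lies outside the other zero set and satisfies $\phi_i''>0$, by the argument for $e_n>0$.

At nearby parameters, the zeros of $\phi_i$, and hence the supports, lie near the old zeros. So $\phi_i$ varies continuously in $C^2$ near each of its old positive zeros. Each old zero thus has at most one new zero near it, and the length is at most $N+1$ nearby.

If some length $n\ge2$ never occurred, the set $\{N<n\}$ would be both open and closed. It is nonempty by part 1, and its complement is nonempty by part 3. This contradicts connectedness. ∎

## Appendix D. The proof of Theorem 3.3

The feasible tuples of marginals form weakly compact convex sets, and the payoff is continuous and bilinear. A saddle point therefore exists by the minimax theorem [14].

**Part 1.** Against the equilibrium strategy of D, the best payoff of C is a concave nondecreasing function of its budget. Let $\lambda\ge0$ be a supergradient at $\rho_C>0$. Then each $\mu_m$ is carried by the maximizers of
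$$v_m(K*\nu_m)(x)-\lambda a_mx.$$
Since $K*\nu_m$ is strictly increasing, $\lambda>0$, and so the budget binds. The same argument gives a multiplier $\eta>0$ for D. Thus each $(\mu_m,\nu_m)$ is an equilibrium of (2) with the stated costs.

Equal costs give equal means, by Theorem 3.1. In a cascade, $\nu$ is not a best reply for C, because $0\notin Z_C$. Hence
$$\tfrac12+(\beta-\alpha)\mathbb Ey=\Phi(\nu,\nu)<\Phi(\mu,\nu)\le\Phi(\mu,\mu)=\tfrac12+(\beta-\alpha)\mathbb Ex.$$
So the regulator with the strictly smaller multiplier spends strictly more on every battlefield where anyone intervenes. This proves the assertions about $\lambda$ and $\eta$.

**Part 2.** Consider a cascade with $\ell=R$. We show that $\mathbb Ex\,\mathbb Ey\lesssim1$.

By Lemma C.1, $h:=1+R-t_1\lesssim\sqrt T$. Put $\varepsilon=\nu((0,\infty))$, and note that this mass lies in $(t_1,t_1+h]$. From (12) at $s=t_1$,
$$\alpha h\ge\pi_0hf(t_1)-\tfrac12h^2|f'(t_1)|+f(1)\varepsilon.$$
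From (14) and the bound $f\lesssim h|f'|$ on $(0,h]$,
$$\alpha\le\pi_0f(t_1)+O(h)|f'(t_1)|.$$
Therefore $\varepsilon\lesssim h^2T^{-3}\lesssim T^{-2}$. Since $R\lesssim T$, we obtain $\mathbb Ex\,\mathbb Ey\le R^2\varepsilon\lesssim1$.

On every battlefield without a proper infinite cascade, it follows that
$$\rho_{D,m}^2\le\rho_{C,m}\rho_{D,m}\le La_m^2.$$
Both claims follow.

**Part 3.** Scale so that $a_1=1$, and put $t=\rho_C\ge L$. We use the tangent construction of [3]. The function $K(y-t)$ is bounded, strictly convex for $y<t$ and strictly concave for $y>t$. So $(K(y-t)-K(-t))/y$ has a unique maximizer $\tau=t+q$, with $q>0$ and
$$\beta:=f(q)=\frac1\tau\int_{-t}^qf.$$
This equality forces $q<t$. It also gives $f(q)\le1/t$, so $q\gtrsim\sqrt t$. At cost $\beta$, the best replies to $\delta_t$ are exactly $0$ and $\tau$.

Let $\varepsilon=\rho_D/\tau\le1/(Lt^2)$, and put
$$\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_\tau,\qquad \alpha=(1-\varepsilon)f(t)+\varepsilon f(q).$$
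Against $\nu$ and at cost $\alpha$, C loses $\psi=(1-\varepsilon)\psi_1-\varepsilon\psi_2$ by playing $x$ instead of $t$, where
$$\psi_1(x)=K(t)+f(t)(x-t)-K(x),\qquad \psi_2(x)=K(x-\tau)-K(-q)-f(q)(x-t).$$
We have $\psi(t)=\psi'(t)=0$. For large $L$, on $(0,t+q/2]$,
$$\psi''\ge\tfrac12|f'(2t)|-\varepsilon|f'(q/2)|>0.$$
For $x\ge t+q/2$, we have $\psi_1\gtrsim q^2t^{-3}\gtrsim t^{-2}$ and $\psi_2\le1$, so $\psi>0$ for large $L$. Hence $t$ is the only best reply.

The pair $(\delta_t,\nu)$ is thus an equilibrium of (2) that exhausts both budgets, so it is a saddle point of the budget game. By interchangeability, every optimal strategy of C is carried by $\{t\}$, and every optimal strategy of D is carried by $\{0,\tau\}$ and has mean $\rho_D$. The NSE is therefore unique. ∎
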